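# Short and Narrow Refutations for Quantified Constraint Satisfaction: A Classification of All Finite Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a finite relational structure, the *template*, and ask how hard it is to refute the prenex quantified conjunctive sentences that are false on it. We answer this for every template, for both length and width.

Either all false sentences have Q-resolution refutations of polynomial length, or some need length $2^{\Omega(n)}$ in their number $n$ of variables, even if resolution on universal variables is allowed. The first case holds exactly when a certain expanded power of the template has bounded width and the template defines no mighty tuple in the sense of Zhuk.

Further, $k$-judge-consistency decides all prenex sentences, for some $k$, exactly when the same power has bounded width and some polymorphism of the template stays surjective whenever one argument is fixed. This is a quantified counterpart of the bounded width theorem of Barto and Kozik. Neither classification assumes that the template has constants.

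## 1. Introduction

**Background.** For the constraint satisfaction problem (CSP) over a fixed finite template, the reach of local reasoning is understood. Barto and Kozik [3], and independently Bulatov [9], characterized the templates of *bounded width*, on which a local consistency check decides satisfiability. Atserias and Ochremiak [1] showed that the same line governs proof length. On one side of it, resolution has refutations of constant width. On the other, it needs exponential length.

The same questions arise for the *quantified* constraint satisfaction problem (QCSP). The basic proof system there is *Q-resolution* [15]. Its extension by resolution on universal variables is *QU-resolution* [21]. Chen [12] placed these systems in the setting of arbitrary templates by means of *judgement proofs*. He called an instance *$k$-judge-consistent* if it has no such refutation of width at most $k$, showed that this is testable in polynomial time, and identified classes of sentences that the test decides. Earlier, Chen and Dalmau [13] had given sufficient conditions for the correctness of a related test.

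To our knowledge, neither the templates decided by consistency nor those with short Q-resolution refutations have been characterized. The known gap theorem for Q-resolution [8] concerns tree-like proofs and encodings of a fixed first-order principle.

There are two obstacles. First, the CSP theory starts by passing to a core and adding constants, and neither step is available under universal quantification. The complexity of the QCSP is correspondingly irregular [23, 24]. Second, the relationship between length and width that underlies resolution lower bounds [5] fails for Q-resolution [7].

**Contributions.** We give both characterizations, for prenex sentences over any one-sorted finite template $\mathbf B$ with finitely many relations. Three conditions are involved.

- $\mathbf B$ has *generic bounded width* if an explicit finite structure $\mathbf B^*$, a power of $\mathbf B$ with $|B|$ named elements, has bounded width.
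- A polymorphism is *resilient* if it remains surjective after any one argument is fixed to any value.
- A *mighty tuple* is the configuration of definable equivalence relations that Zhuk [23] identified as the source of PSPACE-hardness in the QCSP.

Our first main theorem (Theorem 4.1) says that Q-resolution has polynomial-length refutations over $\mathbf B$ if and only if $\mathbf B$ has generic bounded width and defines no mighty tuple. In every other case, QU-resolution needs length $2^{\Omega(n)}$.

Our second main theorem (Theorem 5.2) says that $k$-judge-consistency decides the sentences over $\mathbf B$, for some $k$, if and only if $\mathbf B$ has generic bounded width and a resilient polymorphism. It also determines the least such $k$ up to an additive term that depends only on the arities.

Templates therefore fall into four classes, all nonempty. The table gives worst-case behavior. *Existential width* counts only the existential variables in a line of a refutation.

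| Template | Width | Existential width | Length |
|---|---|---|---|
| generic bounded width, a resilient polymorphism | bounded | bounded | polynomial |
| generic bounded width, no resilient polymorphism, no mighty tuple | unbounded | bounded | polynomial |
| generic bounded width, a mighty tuple | unbounded | bounded | $2^{\Theta(n)}$ |
| no generic bounded width | linear | linear | $2^{\Theta(n)}$ |

The upper bounds come from one simulation (Theorem 3.3). Under generic bounded width, any set of plays on which the universal player wins can be turned into a Q-resolution refutation whose length is linear in the size of the set and polynomial in the number of variables. The proof uses a theorem of Kozik [16], and Zhuk's theorem [23] supplies small winning sets when there is no mighty tuple.

The main lower bound (Theorem 4.3) turns an arbitrary mighty tuple into sentences on which the universal player needs exponentially many different moves in one block. It is a direct construction and uses no complexity assumption.

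The restriction to prenex form matters for width. We exhibit a three-element template on which width $12$ suffices for all prenex sentences, while non-prenex sentences need linear width (Proposition 5.5).

## 2. Preliminaries

We write $f\restriction U$ for restriction and $f[v\to b]$ for extension of a mapping. Partial assignments are ordered by inclusion.

**Templates and games.** A *template* $\mathbf B$ is a one-sorted structure with finitely many relations of positive arity on a finite universe $B$. Throughout, $N=|B|\ge2$, and $r$ is the maximum of $3$ and the arities of $\mathbf B$. Implicit constants may depend on $\mathbf B$. A *polymorphism* is a homomorphism from a finite power of $\mathbf B$ to $\mathbf B$. The template *has constants* if every singleton is one of its relations.

A *qc-formula* is built from atoms using $\wedge,\exists,\forall$. A *pp-formula* is a qc-formula without $\forall$. An *instance* is a conjunction of atoms. Equality is not built in. Unless stated otherwise, a *sentence* is a prenex qc-sentence in which no variable is quantified twice. $\mathrm{QCSP}(\mathbf B)$ is the problem of evaluating sentences on $\mathbf B$.

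We view evaluation as a game between Universal (he) and Existential (she). Let $Y$ be a tuple of universal variables and let $S\subseteq B^Y$. Universal *wins on $S$* if the sentence is false when its matrix $\Phi$ is replaced by $(Y\in S)\to\Phi$. When $Y$ is not mentioned, it lists all universal variables.

**Systems.**

**Definition 2.1.** A *$k$-system* for an instance assigns a nonempty set $P[V]$ of assignments on $V$ to each set $V$ of at most $k$ variables, subject to two conditions.

- (atom) If $V$ is the set of variables of an atom, every member of $P[V]$ satisfies that atom.
- (proj) If $U\subseteq V$, then $P[V]\restriction U=P[U]$.

A $k$-system for a sentence is a $k$-system for its matrix, on all variables of the sentence, that satisfies one more condition.

- ($\forall$) If $|V|<k$, the universal variable $y$ is quantified after all of $V$, and $f\in P[V]$, then $f[y\to b]\in P[V\cup\{y\}]$ for every $b\in B$.

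We abbreviate $f\in P[\operatorname{dom}f]$ to $f\in P$.

For prenex sentences these are the $k$-constraint systems of [12, Section 5], since the sets attached there to a given $V$ coincide at all locations. By the characterization in that section, for $k\ge r$ a sentence is $k$-judge-consistent if and only if it has a $k$-system. The reader may take this as the definition. True sentences are always $k$-judge-consistent.

**Refutations.** As usual for many-valued resolution [19], a clause is represented by the partial assignment that it forbids.

**Definition 2.2.** A *QU-refutation* of a sentence is a sequence of partial assignments, called *lines*, that ends with the empty assignment. Each line $g$ has one of the following types.

- (axiom) The domain of $g$ is the set of variables of an atom, and $g$ falsifies that atom.
- (weaken) $g$ contains an earlier line.
- (resolve) There is a variable $v\notin\operatorname{dom}g$ such that $g[v\to b]$ contains an earlier line for every $b\in B$.
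- ($\forall$-removal) Some $g[y\to b]$ is an earlier line, where $y$ is universal and is quantified after all of $\operatorname{dom}g$.

It is a *Q-refutation* if (resolve) is used only with existential $v$. Its *length* is the number of lines. Its *width* is the largest number of variables in a line, and its *existential width* is the largest number of existential variables in a line.

Weakening can be removed, at no cost in length or width, by shrinking the lines in order. So for $B=\{0,1\}$ these are the customary systems. A false sentence with $n$ variables always has a Q-refutation of length $2^{O(n)}$: work backwards through the positions from which Universal wins.

**Lemma 2.3.** *Let $k\ge r$. A sentence with a $k$-system has no QU-refutation of width less than $k$.*

*Proof.* We show by induction that no line of such a refutation is in $P$. This is absurd for the empty line. For axioms use (atom), for weakening use (proj), and for $\forall$-removal use ($\forall$). Suppose $g\in P$ is obtained by resolving on $v$. By (proj), some $g[v\to b]$ is in $P$, and so is the earlier line that it contains. ∎

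**Bounded width.** A template $\mathbf A$ has *bounded width* if, for some $k$, every instance over $\mathbf A$ with a $k$-system is satisfiable.

Suppose each variable $x$ of an instance is given a nonempty set $D_x\subseteq A$. A *step* from $x$ to $x'$ is an atom together with two of its positions, possibly equal, that hold $x$ and $x'$. The step *allows* $(a,a')$ if some tuple in the atom's relation has $a$ and $a'$ at these positions and has each entry in the set given to the corresponding variable. The sets are *cycle-consistent* if the following holds. For every sequence of $\ell$ steps leading from a variable $x$ back to $x$, and every $a\in D_x$, there are values $a=a_0,a_1,\dots,a_\ell=a$ such that step $j$ allows $(a_{j-1},a_j)$ for each $j$.

**Theorem 2.4.** *Let $\mathbf A$ be a template.*

*(a) ([3, 17]; see [4].) $\mathbf A$ has bounded width if and only if it has polymorphisms $f_3,f_4$ satisfying*
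$$f_3(y,x,x)=f_3(x,y,x)=f_3(x,x,y)=f_4(y,x,x,x)=f_4(x,y,x,x)=f_4(x,x,y,x)=f_4(x,x,x,y).$$

*(b) ([16, Corollary 3.1 and Section 5.1].) If $\mathbf A$ has bounded width, every instance with cycle-consistent sets is satisfiable.*

*(c) ([1, 20].) If $\mathbf A$ does not have bounded width, there is $\varepsilon>0$ such that, for infinitely many $n$, some unsatisfiable instance with $n$ variables has an $\lfloor\varepsilon n\rfloor$-system.*

The papers cited for (c) prove the linear bound for the stronger sums-of-squares hierarchy.

**Mighty tuples.**

**Definition 2.5** ([23], "mighty tuple I"). The template *defines a mighty tuple* if there are qc-formulas, in which equality is allowed,
$$\Delta(z,\delta),\quad D(z,\delta,p),\quad C_0(z,\delta,p),\quad C_1(z,\delta,p),\quad E(z,\delta,\gamma,p,q),$$
with the properties below. Here $z$ is an $N$-tuple, $\delta$ is a tuple, and $\gamma$ is an $m$-tuple for some $m\ge1$. For fixed $z,\delta$ we regard $D,C_0,C_1$ as sets and each $E^\gamma$ as a binary relation.

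- (M1) For every $z$ there is $\delta$ with $\Delta(z,\delta)$.
- (M2) Whenever $\Delta(z,\delta)$ holds, $D$ is nonempty, each $E^\gamma$ is an equivalence relation on $D$, and $E^\gamma=D^2$ for constant tuples $\gamma$. Moreover $C_0$ and $C_1$ are classes of $\sigma=\bigcap_\gamma E^\gamma$.
- (M3) For some $z$, we have $C_0\ne C_1$ for all $\delta$ with $\Delta(z,\delta)$.

**Theorem 2.6** (Zhuk [23]). *If $\mathbf B$ defines no mighty tuple, then in every false sentence with $n$ variables Universal wins on a set of size polynomial in $n$. If $\mathbf B$ defines a mighty tuple, then $\mathrm{QCSP}(\mathbf B)$ is PSPACE-complete.*

This is the form in which Theorems 3 and 6 of [23] are proved; see Sections 2.6 and 5.6 there. The displayed Theorem 3 has the hypothesis "not PSpace-hard", which its proof uses through the absence of a mighty tuple. If $\mathrm{PSPACE}\neq\Pi_2^P$, our statement also follows from the two displayed theorems alone. The strictly alternating prefix used in [23] is obtained by adding dummy variables. Allowing equality does not affect the hardness statement, since an equality atom can either be substituted away or makes the sentence false.

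## 3. Generic bounded width

The following structure appears in [14, 22].

**Definition 3.1.** Let $H$ be the set of all maps $h:B\to B$. For $b\in B$, define $e_b\in B^H$ by $e_b(h)=h(b)$. Let $\mathbf B^*$ be the power $\mathbf B^H$ expanded by the unary relations $U_b=\{e_b\}$. We say that $\mathbf B$ has *generic bounded width* if $\mathbf B^*$ has bounded width.

By Theorem 2.4(a), this property is decidable.

**Proposition 3.2.** *If the expansion of $\mathbf B$ by all constants has bounded width, then $\mathbf B$ has generic bounded width. If $\mathbf B$ has generic bounded width, then it has bounded width.*

*Proof.* We use Theorem 2.4(a). Idempotent polymorphisms of $\mathbf B$ act coordinatewise on $\mathbf B^H$ and preserve each $U_b$. Conversely, restrict polymorphisms of $\mathbf B^*$ to the constant tuples and project to one coordinate. Both constructions preserve the identities. ∎

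The next two theorems show what this property means for refutations.

**Theorem 3.3.** *Suppose $\mathbf B$ has generic bounded width. Let $\phi$ be a sentence with $n$ variables in which Universal wins on $S$. Then $\phi$ has a Q-refutation of length $O(|S|\,n^{r+1})$ and existential width at most $r$.*

**Theorem 3.4.** *Suppose $\mathbf B$ does not have generic bounded width. Then, for infinitely many $n$, there is a false sentence with $N$ universal variables followed by at most $n$ existential variables that has an $\Omega(n)$-system. All its QU-refutations have existential width $\Omega(n)$ and length $2^{\Omega(n)}$.*

In a false sentence, Universal wins on the set of all plays. So the existential width needed over a template is either at most $r$ or linear. This parallels the collapse of the width hierarchy for the CSP [2].

Theorem 3.4 is proved in Appendix A. For Theorem 3.3 we expand the sentence into an instance with one branch for each play. A line of a refutation can describe only one branch, so we need to know that consistency within branches is enough.

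**Lemma 3.5.** *Let $\mathbf A$ have bounded width and arities at most $r$, where $r\ge3$. Let $J$ be an instance over $\mathbf A$ with a tree decomposition, whose bags may have any size. Suppose that nonempty sets $P[V]$ satisfying (atom) and (proj) are given for all $V$ that have size at most $r$ and lie in a bag. Then $J$ is satisfiable.*

*Proof.* Call two variables adjacent if they share a bag. This graph is chordal, and each of its cliques lies in a bag. Let $D_x$ be the set of values in $P[\{x\}]$.

Consider a sequence $x_0,\dots,x_\ell=x_0$ in which consecutive variables are equal or adjacent, and let $a\in D_{x_0}$. We claim that there are values $a=a_0,\dots,a_\ell=a$ such that, for each $j$, some member of $P[\{x_{j-1},x_j\}]$ sends $x_{j-1}$ to $a_{j-1}$ and $x_j$ to $a_j$.

We use induction on $\ell$; the case $\ell=0$ is trivial. If two consecutive variables are equal, delete one, apply induction, and repeat the value.

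Otherwise the visited variables induce a chordal graph with at least two vertices. Such a graph has two simplicial vertices, so some $x_j\ne x_0$ is simplicial in it. Then $\{x_{j-1},x_j,x_{j+1}\}$ is a clique. Delete position $j$ and apply induction. By (proj), the values found for positions $j-1$ and $j+1$ extend to a member of $P[\{x_{j-1},x_j,x_{j+1}\}]$. This supplies $a_j$ and proves the claim.

If $x_{j-1}$ and $x_j$ occur in an atom, their values extend within $P$ to all variables of the atom. Hence every step from $x_{j-1}$ to $x_j$ allows $(a_{j-1},a_j)$. The sets $D_x$ are thus cycle-consistent, and Theorem 2.4(b) applies. ∎

*Proof (Theorem 3.3).* Let $y_1,\dots,y_m$ be the universal variables in order. Regard a word $u\in B^j$ as an assignment to $y_1,\dots,y_j$. Let $X_j$ be the set of existential variables preceded by at most $j$ universal variables, with $X_{-1}=\emptyset$. Let $T$ be the tree of prefixes of words in $S$. Put $T'=\{hu: h\in H,\ u\in T\}$, where $h$ acts letter by letter.

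*The derivation.* A *candidate* is an assignment $u\cup f$, where $u\in T'$ and $f$ is defined on at most $r$ variables of $X_{|u|}$. There are $O(|S|n^{r+1})$ candidates and $O(n^r)$ distinct axioms. Write down all axioms. Then keep adding new candidates as long as one follows by a rule permitted in Q-refutations. It suffices to show that the empty assignment is written. Suppose it is not.

For $u\in T'$ and $V\subseteq X_{|u|}$ with $|V|\le r$, let
$$P_u[V]=\{f\in B^V: u\cup f\text{ is not written}\}.$$
These sets have four properties.

1. $P_u[V]\restriction U=P_u[U]$ for $U\subseteq V$. One inclusion follows from (weaken), the other from (resolve).
2. If $ub\in T'$ and $V\subseteq X_{|u|}$, then $P_{ub}[V]=P_u[V]$. This follows from (weaken) and ($\forall$-removal).
3. Each $P_u[V]$ is nonempty. For $V=\emptyset$ this follows from (2) and our supposition. It then follows in general from (1).
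4. If $|u|=m$ and $f\in P_u[V]$, then $u\cup f$ satisfies every atom whose existential variables lie in $V$. Otherwise it would contain an axiom.

*An unsatisfiable instance over $\mathbf B^*$.* The instance $J$ has a variable $z_b$ and an atom $U_b(z_b)$ for each $b\in B$. It has a variable $x^u$ for each $u\in T$ and $x\in X_{|u|}\setminus X_{|u|-1}$. For $x\in X_{|u|}$, the *copy of $x$ along $u$* is the unique variable $x^{u'}$ with $u'$ a prefix of $u$. For each $u\in S$, the instance contains the matrix of $\phi$, with $y_j$ replaced by $z_{u_j}$ and each existential variable replaced by its copy along $u$.

A solution of $J$, read at the coordinate $\mathrm{id}\in H$, would give Existential a strategy that wins all plays in $S$. Hence $J$ is unsatisfiable.

*The contradiction.* The tree $T$ carries a tree decomposition of $J$. The bag at $u$ consists of all the $z_b$ and the copies along $u$ of the variables in $X_{|u|}$.

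Let $W$ be a subset of this bag with $|W|\le r$. Let $V$ be the set of existential variables that have a copy in $W$. Define $P[W]$ to be the set of maps $F:W\to B^H$ such that

- $F(z_b)=e_b$ whenever $z_b\in W$, and
- for each $h\in H$, the assignment to $V$ obtained by reading $F$ at coordinate $h$ lies in $P_{hu}[V]$.

The bags containing $W$ form a subtree, so by (2) this definition does not depend on $u$. The coordinates $h$ are constrained independently. Therefore $P[W]$ is nonempty by (3), and (proj) holds by (1). At coordinate $h$, the variable $z_{u_j}$ has value $h(u_j)$, which is the value that $hu$ gives to $y_j$. So (atom) holds by (4).

By Lemma 3.5, $J$ is satisfiable, a contradiction. ∎

## 4. A dichotomy for Q-resolution

**Theorem 4.1.** *Let $\mathbf B$ be a template.*

1. *If $\mathbf B$ has generic bounded width and defines no mighty tuple, then every false prenex sentence has a Q-refutation of length polynomial in its number of variables.*
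2. *Otherwise, for infinitely many $n$ there is a false prenex sentence with $n$ variables all of whose QU-refutations have length $2^{\Omega(n)}$.*

The case that remains to be treated is that of a mighty tuple. We use the cost argument of Beyersdorff, Blinkhorn and Hinde [6], in the following many-valued form.

**Lemma 4.2.** *Suppose $\phi$ has a QU-refutation of length $\ell$. Let $Y$ be a tuple of universal variables that are consecutive in the prefix. Then Universal wins on some $Z\subseteq B^Y$ with $|Z|\le\ell$.*

*Proof.* Divide the universal variables into blocks: $Y$ is one block, and the others are singletons. When Universal reaches a block, he selects the first line contained in some extension of the current assignment to that block. Such a line exists, since the empty line qualifies. He plays according to the selected line, using a fixed default value where it is undefined. His move on $Y$ is determined by a line, so he uses at most $\ell$ different moves there.

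Let $g$ be the first line contained in the final assignment. It was not obtained by (weaken) or (resolve), since then an earlier line would also be contained in that assignment.

Suppose $g$ was obtained from $g'=g[y\to b]$ by ($\forall$-removal). Then $g'$ qualified when Universal reached the block of $y$. The line he selected there is no later than $g'$ and is contained in the final assignment. This contradicts the choice of $g$.

Hence $g$ is an axiom, and Universal has won. ∎

**Theorem 4.3.** *Suppose $\mathbf B$ defines a mighty tuple. There is a constant $c$ such that, for all large $n$, there is a false sentence $\phi_n$ with $O(n)$ variables and a tuple $Y$ of consecutive universal variables with the following property: Universal wins on no $Z\subseteq B^Y$ of size less than $2^n/c$.*

This theorem is proved in Appendix B.

*Proof (Theorem 4.1).* Part 1 follows from Theorems 2.6 and 3.3. If $\mathbf B$ lacks generic bounded width, part 2 follows from Theorem 3.4. If $\mathbf B$ defines a mighty tuple, it follows from Theorem 4.3 and Lemma 4.2. ∎

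In particular, Q-resolution and QU-resolution are polynomially bounded on the same templates. Under generic bounded width, even much stronger systems are unlikely to be polynomially bounded on more templates.

**Corollary 4.4.** *Assume $\mathrm{NP}\ne\mathrm{PSPACE}$, and let $\mathbf B$ have generic bounded width. If the false sentences over $\mathbf B$ have polynomial-size refutations in some sound proof system with polynomial-time verification, then they have Q-refutations of polynomial length.*

*Proof.* The hypothesis puts $\mathrm{QCSP}(\mathbf B)$ in coNP, so this problem is not PSPACE-complete. By Theorem 2.6, $\mathbf B$ defines no mighty tuple. Apply Theorem 4.1. ∎

**Example 4.5.** Linear equations modulo $2$ do not have bounded width. By Proposition 3.2 they lie in the last row of the table in Section 1.

For the third row, take the template of [23, Section 3]. Its universe is $\{+,-,0,1\}$. Its relations are $\{+\}$, $\{-\}$ and, for $a=0,1$,
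$$T_a(p,q,x)\iff p,q\in\{+,-\}\ \wedge\ (x=a\to p=q).$$
The formula $\exists p'\,(T_0(p,p',\gamma_1)\wedge T_1(p',q,\gamma_2))$ gives a mighty tuple with $D=\{+,-\}$, $C_0=\{+\}$ and $C_1=\{-\}$.

Let $f_3,f_4$ be idempotent operations that act as near-unanimity operations on $\{+,-\}$ and return $+$ on all other nonconstant tuples. They are polymorphisms and satisfy the identities of Theorem 2.4(a). So existential width $3$ always suffices on this template, and yet exponential length is needed.

## 5. The templates decided by judge-consistency

We say that $k$-judge-consistency *decides* $\mathbf B$ if no false prenex sentence over $\mathbf B$ is $k$-judge-consistent. This property persists when $k$ is increased. Call a relation *full* if it contains all tuples over $B$ of its arity.

**Definition 5.1.** An operation $f:B^m\to B$ is *resilient* if, for every position $j$ and all $a,b\in B$, there is a tuple $t$ with $t_j=a$ and $f(t)=b$.

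Let $d(\mathbf B)$ be the least $d$ such that a pp-definable relation is full whenever all its projections to at most $d$ coordinates are full. If there is no such $d$, put $d(\mathbf B)=\infty$.

Operations that remain surjective when an argument is fixed to one designated value come from Chen's theory of collapsibility [11]; see also [10]. Resilience asks this of all values.

**Theorem 5.2.** *For every template $\mathbf B$, the following are equivalent.*

1. *For some $k$, $k$-judge-consistency decides $\mathbf B$.*
2. *$\mathbf B$ has generic bounded width and $d(\mathbf B)<\infty$.*
3. *$\mathbf B$ has generic bounded width and a resilient polymorphism.*

*When they hold, the least $k\ge r$ that works in (1) satisfies*
$$d(\mathbf B)\le k\le d(\mathbf B)+r+1.$$
*If there is a resilient polymorphism of arity $m$, then also $k\le m+r$.*

For a set $I$ of universal variables of $\phi$, let $\phi_I$ be obtained by making every universal variable outside $I$ existential. The first part of the next lemma adapts the composition of strategies in [11].

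**Lemma 5.3.** *Let $\phi$ be a false sentence.*

*(a) If $\mathbf B$ has a resilient polymorphism of arity $m$, then $\phi_I$ is false for some $I$ with $|I|<m$.*

*(b) If $d(\mathbf B)<\infty$, then $\phi_I$ is false for some $I$ with $|I|\le d(\mathbf B)$.*

*Proof.* (a) Let $f$ be the polymorphism, and take $I$ minimal with $\phi_I$ false. Suppose $I$ contains distinct variables $y_1,\dots,y_m$. Existential has a winning strategy for each $\phi_{I\setminus\{y_j\}}$. She plays $\phi_I$ by running these $m$ games on the side. She keeps the real value of each variable equal to $f$ of its $m$ side values, as follows.

- At a variable outside $I$, she applies $f$ to the moves of the $m$ strategies.
- When Universal plays $b$ at $y_j$, strategy $j$ supplies a value $a$ for game $j$. By resilience, she can choose Universal's moves in the other side games so that $f$ returns $b$.
- At any other variable of $I$, she chooses all side moves using the surjectivity of $f$.

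All side assignments satisfy the matrix, so the real one does. Thus $\phi_I$ is true, a contradiction.

(b) Put $d=d(\mathbf B)$, and suppose $\phi_I$ is true whenever $|I|\le d$. Let $y_1,\dots,y_m$ now list all universal variables. Introduce copies $x^u$ of the existential variables as in the proof of Theorem 3.3, with $S=B^m$. Also introduce a variable $y^u$ for each nonempty word $u$ of length at most $m$.

For each $u\in B^m$, take the matrix with $y_j$ replaced by $y^{u_1\cdots u_j}$ and each existential variable replaced by its copy along $u$. Conjoin these formulas and existentially quantify the $x^u$. This pp-defines a relation $R$ on the $y^u$.

Prescribe values for at most $d$ of the $y^u$, and let $I$ consist of the corresponding variables $y_{|u|}$. Give arbitrary values to the other $y^u$ with $y_{|u|}\in I$. Along each branch, fill in all remaining variables by one fixed winning strategy for $\phi_I$. A move depends only on earlier moves, so the branches agree on shared variables.

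Hence all projections of $R$ to at most $d$ coordinates are full, and so $R$ is full. In particular, $R$ contains the assignment that gives each $y^u$ the last letter of $u$. The witnesses $x^u$ for this assignment form a winning strategy for $\phi$, a contradiction. ∎

*Proof (Theorem 5.2).* (1)⇒(2). Generic bounded width follows from Theorem 3.4.

Suppose $k$-judge-consistency decides $\mathbf B$, with $k\ge r$. Let $\exists\bar x\,\Phi(\bar y,\bar x)$ define a relation whose projections to at most $k$ coordinates are full. The projections of the solution set of $\Phi$ form a $k$-system for $\forall\bar y\,\exists\bar x\,\Phi$, because condition ($\forall$) concerns only subsets of $\bar y$. So this sentence is true and the relation is full. Thus $d(\mathbf B)\le k$.

(2)⇒(3). Put $\ell=d(\mathbf B)+3$ and $K=\{1,\dots,\ell\}\times B\times B$. Let $\Xi$ be the set of $\xi\in B^K$ for which there is $j$ with $\xi(j,a,b)=a$ for all $a,b$. Any set of fewer than $\ell$ coordinates avoids some $j$, so the projection of $\Xi$ to it is full.

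For $(j,a,b)\in K$, define $t_{j,a,b}\in B^\Xi$ by $t_{j,a,b}(\xi)=\xi(j,a,b)$. These tuples are distinct, as the binary projections of $\Xi$ are full. Consider
$$R=\{(f(t_{j,a,b}))_{(j,a,b)\in K} : f:\mathbf B^\Xi\to\mathbf B\text{ a homomorphism}\}.$$
This relation is pp-definable. Take the elements of $B^\Xi$ as variables, write an atom for each tuple in each relation of $\mathbf B^\Xi$, and quantify all variables other than the $t_{j,a,b}$.

The coordinate projections are homomorphisms, so $\Xi\subseteq R$. By the definition of $d(\mathbf B)$, the relation $R$ is full. Hence some polymorphism $f$ has $f(t_{j,a,b})=b$ for all $j,a,b$.

Let $\xi$ be an argument position of $f$, and let $j$ witness $\xi\in\Xi$. For all $a,b$, the tuple $t_{j,a,b}$ has entry $a$ at position $\xi$ and is mapped to $b$. So $f$ is resilient.

(3)⇒(1), and the upper bounds. Let $\phi$ be false, and take $I$ from either part of Lemma 5.3. By Theorem 3.3, $\phi_I$ has a Q-refutation of existential width at most $r$, and hence of width at most $|I|+r$. The same sequence of lines is a QU-refutation of $\phi$. By Lemma 2.3, $\phi$ has no $(|I|+r+1)$-system. ∎

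### 5.1. Templates with constants

With constants, the obstruction to resilience is an unbounded disjunction. The argument follows the one for cube term blockers in [18]. For $C\subseteq B$, let $\mathrm{OR}_n(C)$ be the set of tuples in $B^n$ with at least one entry in $C$.

**Corollary 5.4.** *Let $\mathbf B$ have constants. Then $k$-judge-consistency decides $\mathbf B$ for some $k$ if and only if both of the following hold.*

- *$\mathbf B$ has bounded width.*
- *There is no nonempty $C\subsetneq B$ such that every polymorphism preserves $\mathrm{OR}_n(C)$ for all $n$.*

*Proof.* By Proposition 3.2 and Theorem 5.2, it suffices to show that such a set $C$ exists exactly when there is no resilient polymorphism.

Let $f$ be resilient of arity $m$, and let $a\in C$ and $b\notin C$. Form a square matrix whose row $j$ has $a$ in position $j$ and is mapped by $f$ to $b$. Its columns lie in $\mathrm{OR}_m(C)$, but their image $(b,\dots,b)$ does not.

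Conversely, say that a polymorphism $f$ *spreads* a nonempty set $C$ if $f(B,\dots,B,C,B,\dots,B)=B$ for every position of $C$. Call $C$ *good* if some polymorphism spreads it. Let $f\star g$ be obtained by substituting copies of $g$, on disjoint variables, for the arguments of $f$.

All polymorphisms are idempotent, so $f\star g$ spreads every set that $f$ or $g$ spreads. Hence a single polymorphism $f_0$ spreads all good sets. If all singletons are good, then $f_0$ is resilient.

Otherwise, let $C$ be a maximal nonempty set that is not good. It is a proper subset, since $B$ is good. For any polymorphism $g$, the operation $f_0\star g$ does not spread $C$. So for some position $j$ of $C$, the set $g(B,\dots,C,\dots,B)$ is not good. This set contains $C$ by idempotence, and therefore equals $C$. Thus $g$ returns a value in $C$ whenever its $j$th argument is in $C$. It follows that $g$ preserves every $\mathrm{OR}_n(C)$. ∎

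For example, the Horn template $(\{0,1\};\ x\wedge y\to z,\ \{0\},\ \{1\})$ has bounded width and pp-defines every $\mathrm{OR}_n(\{0\})$. In any false sentence over it, Universal wins on the plays with at most one $0$ [11]. By Theorem 3.3, Theorem 4.1 and Corollary 5.4, it lies in the second row of the table.

### 5.2. Sentences not in prenex form

Under the conditions of Theorem 5.2, any qc-sentence can be decided by prenexing it and testing consistency. The prenexing cannot be omitted. The next proof uses the location-dependent constraint systems of [12, Section 5].

**Proposition 5.5.** *There is a three-element template that is decided by $12$-judge-consistency and has, for each $n\ge4$, a false non-prenex qc-sentence of size $O(n)$ that is $(n-1)$-judge-consistent.*

*Proof.* Let $B=\{*,0,1\}$, with relations $Z_0=\{*,0\}$, $Z_1=\{*,1\}$ and
$$T=\{(*,*,*)\}\cup\{(p,q,x)\in\{0,1\}^3:q\le\max(p,x)\}.$$
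For $j=3,4$, let $f_j$ return $*$ if at least $j-1$ of its $j$ arguments are $*$. Otherwise let it return the maximum of the arguments different from $*$. These are idempotent polymorphisms satisfying the identities of Theorem 2.4(a). So the template has generic bounded width.

The $9$-ary operation $f_3\star f_3$ is resilient. Given a fixed argument and a target $b$, set the other two arguments in its group to $*$ and the remaining six to $b$. Theorem 5.2 now gives the bound $9+3=12$.

Let
$$\chi=\exists p_0\dots\exists p_n\Big(Z_0(p_0)\wedge\bigwedge_{j=1}^nT(p_{j-1},p_j,x_j)\wedge Z_1(p_n)\Big),$$
and consider
$$\forall y\,\exists x_1\dots\exists x_n\Big(\bigwedge_{j=1}^nT(y,x_j,y)\wedge\chi\Big).$$
The formula $\chi$ holds on the all-$*$ tuple and on the nonzero Boolean tuples, and nowhere else. The move $y=0$ forces every $x_j$ to be $0$, so the sentence is false.

At the location of $\chi$ and below it, use the projections of the solution set of the matrix of $\chi$. At all other locations, use the projections of the solution set of $\bigwedge_jT(y,x_j,y)$. On a proper subset of the $x_j$, both projections consist of the all-$*$ assignment and all Boolean assignments. The projection to $y$ is $B$. These sets therefore form an $(n-1)$-constraint system. ∎

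We do not characterize the templates on which consistency suffices without prenexing. We also do not know whether the existence of a resilient polymorphism is decidable.

## Appendix A. Proof of Theorem 3.4

By Theorem 2.4(c), for infinitely many $n$ there is an unsatisfiable instance $J$ over $\mathbf B^*$ with $n$ variables and a $k$-system $P^*$, where $k=\lfloor\varepsilon n\rfloor$. We take $n$ large.

**The sentence.** Call $x$ *pinned to $b$* if $U_b(x)$ is an atom of $J$. By (atom), no variable is pinned to two different elements. Delete these atoms, and replace each variable pinned to $b$ by a new variable $z_b$. Let $\Phi$ be the result, and put
$$\phi=\forall(z_b)_{b\in B}\,\exists\bar x\ \Phi,$$
where $\bar x$ lists the unpinned variables.

The sentence $\phi$ is false on $\mathbf B$. Otherwise, for each $h\in H$ there would be a solution of $\Phi$ with $z_b=h(b)$ for all $b$. These solutions would be the coordinates of a solution of $J$.

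**The system.** Let $V$ be a set of at most $k$ variables of $\phi$, with existential part $V_0$. For $F\in P^*[V_0]$ and $h\in H$, consider the assignment on $V$ given by $x\mapsto F(x)(h)$ and $z_b\mapsto h(b)$. Let $P[V]$ be the set of all these assignments.

Condition (proj) is inherited from $P^*$. Condition ($\forall$) holds because $h$ is arbitrary. For (atom), extend $F$ within $P^*$ to the variables of the corresponding atom of $J$. The extension sends each variable pinned to $b$ to $e_b$, and it satisfies the atom at every coordinate.

So $P$ is a $k$-system for $\phi$. By Lemma 2.3, every QU-refutation has existential width at least $k-N$.

**The length.** We adapt the argument of Ben-Sasson and Wigderson [5]. Put $\kappa=\lfloor(k-N-r)/2\rfloor$. Suppose there is a QU-refutation of length less than $\exp(\kappa^2/(nN))$.

Let $g_0$ be its first line without existential variables, and discard all later lines. The premise of a $\forall$-removal has only universal variables, so this rule is not used in what remains. Let $\rho$ be an assignment to all the $z_b$ that extends $g_0$. Then $\rho\in P$. We will extend $\rho$ within $P$ by at most $\kappa$ variables.

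The following notions refer to the current $\rho$.

- A variable $v$ is *determined* if all extensions of $\rho$ in $P[\operatorname{dom}\rho\cup\{v\}]$ give it the same value.
- A line is *alive* if it agrees with these values on all its determined variables.
- A line is *wide* if it is alive and has more than $\kappa$ undetermined variables.

Determined values persist when $\rho$ is extended within $P$. Hence an extension creates no new wide lines.

Suppose there are wide lines. Then some pair $(x,b)$ with $x$ undetermined belongs to at least a $\kappa/(nN)$ fraction of them. Extend $\rho$ within $P$ by giving $x$ a value other than $b$. Those lines are then no longer alive. Since
$$(1-\kappa/(nN))^\kappa\le\exp(-\kappa^2/(nN)),$$
no wide line remains after at most $\kappa$ extensions.

Write $g^\circ$ for the restriction of a line $g$ to its undetermined variables. We claim that $\rho\cup g^\circ\notin P$ for every alive line $g$. All assignments used below have at most $N+2\kappa+r\le k$ variables. Let $g$ be the first counterexample.

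- If $g$ is an axiom, extend $\rho\cup g^\circ$ within $P$ to the variables of $g$. Since $g$ is alive, the extension contains $g$. This contradicts (atom).
- If $g$ contains an earlier line, that line is an earlier counterexample.
- If $g$ is obtained by resolving on $v$, extend $\rho\cup g^\circ$ within $P$ so that it is defined on $v$, say with value $b$. The earlier line $g'\subseteq g[v\to b]$ is alive, and $\rho\cup g'^\circ\in P$. So $g'$ is an earlier counterexample.

This proves the claim. But $g_0$ is alive, $g_0^\circ$ is empty, and $\rho\in P$. This contradiction shows that the length is at least $\exp(\kappa^2/(nN))=2^{\Omega(n)}$. ∎

## Appendix B. Proof of Theorem 4.3

Fix a mighty tuple, with notation as in Definition 2.5. Until the last step, formulas may use equality and need not be prenex.

We first construct two families of equivalence relations, controlled by Universal. He can make either one separate a given pair of elements, but Existential can ensure that he cannot do both at once. She can then dictate $n$ binary choices to him, and the sentence requires him to repeat all of them in a final block.

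The dictation device is adapted from Zhuk's hardness reduction [23, Sections 3 and 7.2], which also extracts two relations from a mighty tuple. The final block follows the equality formulas of [6].

### B.1. Controlled equivalence relations

Identify $B$ with $\{1,\dots,N\}$ and put $G=B^N$. A *control* is a tuple $\alpha\in B^G$. Fix $z,\delta$ satisfying $\Delta$, and a nonempty set $X\subseteq D$. For nonempty $A\subseteq G$, let
$$F_A^\alpha[X]=X^2\cap\bigcap_{a_1,\dots,a_m\in A}E^{(\alpha(a_1),\dots,\alpha(a_m))}.$$
Let $\pi_i:G\to B$ be the $i$th projection, which is itself a control. For $1\le i\le N$, define
$$R_i^\alpha[X]=\bigvee_{A:\ \pi_i(A)=B}F_A^\alpha[X],\qquad L_i^\alpha[X]=\bigvee_{j\le i}R_j^\alpha[X],\qquad\sigma_i[X]=\bigcap_\alpha L_i^\alpha[X].$$
Joins are taken among the equivalence relations on $X$.

All these relations contain $\sigma\cap X^2$ and are monotone in $X$. They are qc-definable from a definition of $X$, with $z,\delta,\alpha$ as parameters. Indeed, a join of equivalence relations on at most $N$ points is obtained by composing them all and repeating this $N$ times. We need three more facts.

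**(F1)** $R_i^{\pi_i}[X]=\sigma\cap X^2$. In particular, $\sigma_1[X]=\sigma\cap X^2$.

To see this, note that when $\pi_i(A)=B$, the superscripts in the definition of $F_A^{\pi_i}[X]$ range over all of $B^m$.

**(F2)** If $\alpha$ is constant, then $R_i^\alpha[X]=L_i^\alpha[X]=X^2$.

This follows from (M2).

**(F3)** $\sigma_N[X]=X^2$.

Fix $\alpha$. We claim that $\pi_j(\alpha^{-1}(j))=B$ for some $j$. If not, choose $b_j\notin\pi_j(\alpha^{-1}(j))$ for each $j$. The point $(b_1,\dots,b_N)$ then lies in no set $\alpha^{-1}(j)$, which is impossible. For such a $j$, the control $\alpha$ is constant on $A=\alpha^{-1}(j)$. So $F_A^\alpha[X]=X^2$, and hence $R_j^\alpha[X]=X^2$.

### B.2. Frames

A *frame* consists of a true sentence $\Pi\,\Theta$ and a nonempty finite list of *cells* $(X,s,t)$, subject to the following.

- $\Pi$ is a quantifier prefix whose variables include $z$ and $\delta$, and $\Theta$ is a qc-formula.
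- In each cell, $s$ and $t$ are variables of $\Pi$, and $X$ is a subset of $B$ defined by a qc-formula with parameters from $\Pi$.
- On $\mathbf B$, the formula $\Theta$ implies $\Delta(z,\delta)$ and implies $s,t\in X\subseteq D$ for each cell.

The frame is *$i$-split* if
$$\Pi\Big(\Theta\wedge\bigwedge_{\text{cells}}(s,t)\in\sigma_i[X]\Big)$$
is false.

The sentence $\forall z\,\exists\delta\,\exists s\,\exists t\,(\Delta\wedge s\in C_0\wedge t\in C_1)$, with the single cell $(D,s,t)$, is a frame by (M1) and (M2). It is $1$-split by (M3) and (F1). By (F3), no frame is $N$-split.

Fix the largest $i$ for which an $i$-split frame exists, so that $1\le i<N$. Write
$$L=L_i,\qquad R=R_{i+1}.$$
Under an assignment satisfying $\Theta$, call a cell *exclusive* if $(s,t)\in L^\alpha[X]\cup R^\alpha[X]$ for every control $\alpha$.

**Lemma B.1.** *There is an $i$-split frame in which Existential has a strategy that makes $\Theta$ true and all cells exclusive.*

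*Proof.* We define the *refinement* of a frame. For each cell $(X,s,t)$, append $\forall\alpha\,\exists v_1\dots\exists v_{2N-1}$ to the prefix, using new variables. Let $v_0$ denote $s$ and let $v_{2N}$ denote $t$. For $1\le j\le2N$, let $K_j$ be $L^\alpha[X]$ if $j$ is odd and $R^\alpha[X]$ if $j$ is even. Add the conjuncts $(v_{j-1},v_j)\in K_j$ to $\Theta$. Replace the cell by its *children* $(X_j,v_{j-1},v_j)$, where $X_j$ is the $K_j$-class of $v_j$.

The refinement is again a frame. By the choice of $i$, the original frame is not $(i+1)$-split. So Existential can satisfy $\Theta$ while ensuring $(s,t)\in\sigma_{i+1}[X]$ in every cell. For each $\alpha$, the pair $(s,t)$ then lies in the join of $L^\alpha[X]$ and $R^\alpha[X]$. The required path therefore exists.

Start with an $i$-split frame $\mathcal F_0$ and refine it $N$ times, obtaining $\mathcal F_N$. The cells of all stages form a forest. Let $\mathcal F$ be obtained from $\mathcal F_N$ by making all appended quantifiers existential. Its sentence is still true, so it is a frame.

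*The frame $\mathcal F$ is $i$-split.* Suppose every child of a cell satisfies $(v_{j-1},v_j)\in\sigma_i[X_j]$. By monotonicity and transitivity, the parent satisfies $(s,t)\in\sigma_i[X]$. So if Existential could secure this condition at all cells of $\mathcal F$, she could secure it at all cells of $\mathcal F_0$.

*The strategy.* On the prefix of $\mathcal F_0$, Existential follows a winning strategy for $\mathcal F_N$. All remaining variables of $\mathcal F$ are hers. To choose them, she privately continues the game of $\mathcal F_N$, making Universal's moves herself. At a cell that is not exclusive, she chooses $\alpha$ with $(s,t)\notin L^\alpha[X]\cup R^\alpha[X]$. At other cells she chooses $\alpha$ arbitrarily.

The resulting assignment satisfies all conjuncts. If a cell is not exclusive, then $|X|\ge2$, and each of its children has a strictly smaller set. Since $|X|\le N$ at the roots, every branch of the forest contains an exclusive cell.

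She now changes the variables introduced in refining each topmost exclusive cell and its descendants. Working downwards, at a cell $(X,s,t)$ she makes $\alpha$ constant and gives $v_1,\dots,v_{2N-1}$ the value of $t$. By (F2), the path conjuncts hold. Each child evaluates to $(X,s,t)$ or $(X,t,t)$, and so is exclusive.

The changed variables occur nowhere outside these subtrees. She plays the modified assignment, under which all cells of $\mathcal F$ are exclusive. ∎

### B.3. The hard sentences

Let $\Pi\,\Theta$ be the frame of Lemma B.1, and let $c$ be its number of cells. Introduce universal control tuples $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n$, shared by all cells.

For each cell $(X,s,t)$, introduce its own existential variables $x_j,p_j,q_j$ for $1\le j\le n$. Let $p_0$ denote $s$ and let $q_0$ denote $t$. Omitting $[X]$ from the notation, put
$$\Gamma_j:\quad(p_j,p_{j-1})\in L^{\alpha_j}\ \wedge\ (q_j,x_j)\in L^{\alpha_j}\ \wedge\ (p_j,x_j)\in R^{\alpha_j}\ \wedge\ (q_j,q_{j-1})\in R^{\alpha_j},$$
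$$M_j=(L^{\alpha_j}\circ L^{\beta_j})\cap(R^{\alpha_j}\circ R^{\beta_j}).$$
With bars collecting the variables of all cells, let $\phi_n$ be
$$\Pi\ \exists\bar x_1\forall\alpha_1\exists\bar p_1\bar q_1\cdots\exists\bar x_n\forall\alpha_n\exists\bar p_n\bar q_n\ \forall\beta_1\dots\beta_n\ \Big(\Theta\wedge\bigwedge_{\text{cells}}\big(\Gamma_1\wedge\dots\wedge\Gamma_n\wedge(p_n,q_n)\in M_1\circ\dots\circ M_n\big)\Big).$$
This is a qc-sentence of size $O(n)$. Let $Y=(\beta_1,\dots,\beta_n)$.

**The sentence is false.** The frame is $i$-split. So Universal can play on $\Pi$ so that either $\Theta$ fails, in which case he wins, or some cell has $(s,t)\notin\sigma_i[X]$. In the second case he attends only to that cell.

Choose $\alpha^*$ such that $\eta=L^{\alpha^*}$ does not contain $(s,t)$. By (F1), $R^{\pi_{i+1}}\subseteq\eta$. We may assume that Existential plays within $X$ and satisfies each $\Gamma_j$, since otherwise she loses. Universal maintains $(p_j,q_j)\notin\eta$ as follows.

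- If $(p_{j-1},x_j)\notin\eta$, he plays $\alpha_j=\alpha^*$. The first two conjuncts of $\Gamma_j$ give $(p_j,q_j)\notin\eta$.
- Otherwise $(x_j,q_{j-1})\notin\eta$, and he plays $\alpha_j=\pi_{i+1}$. The last two conjuncts give $(p_j,q_j)\notin\eta$.

Finally he plays $\beta_j=\alpha_j$ for all $j$. Then $M_j=L^{\alpha_j}\cap R^{\alpha_j}\subseteq\eta$, so the composition of the $M_j$ does not contain $(p_n,q_n)$.

**Universal does not win on a small set.** Let $Z\subseteq B^Y$ with $|Z|<2^n/c$. On $\Pi$, Existential follows Lemma B.1. Then, for each cell and each control $\alpha$, at most one of $L^\alpha$ and $R^\alpha$ omits $(s,t)$.

Consequently, for each cell and each $(\beta_1,\dots,\beta_n)\in Z$, there is at most one word $W\in\{L,R\}^n$ such that $(s,t)\notin W_j^{\beta_j}$ for all $j$. Since $c|Z|<2^n$, she can choose a word $W$ that arises from no cell and no member of $Z$.

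She treats each cell separately and uses only the values $s$ and $t$. Once $p_j=q_j$, she gives this value to all later $x$-, $p$- and $q$-variables of the cell. The remaining conjuncts of the cell then hold by reflexivity. Until then she has $(p_{j-1},q_{j-1})=(s,t)$, and plays round $j$ according to this table.

| $W_j$ | $x_j$ | $(p_j,q_j)$ if $(s,t)\in W_j^{\alpha_j}$ | $(p_j,q_j)$ otherwise |
|---|---|---|---|
| $L$ | $t$ | $(t,t)$ | $(s,t)$ |
| $R$ | $s$ | $(s,s)$ | $(s,t)$ |

In the third column, the only conjunct of $\Gamma_j$ that does not follow from reflexivity says that $W_j^{\alpha_j}$ relates $s$ and $t$. This holds by assumption. In the fourth column, the only such conjunct says that the other one of $L^{\alpha_j},R^{\alpha_j}$ relates $s$ and $t$. This holds by exclusivity.

It remains to consider a cell in which the fourth column was used in all $n$ rounds. Suppose Universal's last move lies in $Z$. By the choice of $W$, there is $j$ with $(s,t)\in W_j^{\beta_j}$. The other relation contains $(s,t)$ under the control $\alpha_j$. Hence both compositions in the definition of $M_j$ contain $(s,t)$. All the relations $M_1,\dots,M_n$ are reflexive on $X$, so their composition contains $(s,t)=(p_n,q_n)$. Thus Existential wins.

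**Prenex form and equality.** Move the quantifiers inside the matrix to the end of the prefix, renaming variables as needed. The sentence still has $O(n)$ variables, and both properties just proved are preserved. Assume $2^n>2c$.

We remove equality atoms one at a time. Atoms $v=v$ can be deleted. Consider an equality between distinct variables $u$ and $v$, with $u$ quantified first. If $v$ were universal, Universal could force $u\ne v$ while using at most two different moves on $Y$. We have shown that he cannot win on so small a set. So $v$ is existential, and Existential loses nothing by copying $u$. Substitute $u$ for $v$ and delete the quantifier of $v$.

This preserves both properties and keeps $Y$ consecutive. When no equalities remain, we have the required sentence. ∎
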